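# The Price of Revisability Is the Price of $d$ Classes: Exact Competitive Ratios for Batched Memory Consolidation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that moves classes from memory into a linear head pays rent while it waits, a price for each write, and an error charge when separately written classes disagree. Recent work shows that policies which never revisit a written class have no finite competitive ratio, while revisiting every class at a fixed price restores one. We determine the optimal ratio between these extremes. Let a write that revisits $j$ classes cost $f(j)$. In dimension $d\ge2$, a finite ratio exists if and only if $f$ is bounded, and it is then governed by the premium $P=f(d)/f(0)$. At fine granularity it is exactly $1+P$ for deterministic policies and $1/(1-e^{-1/P})$ for randomized ones. The case of flat prices settles the open mixed-operator problem. We also strengthen the original impossibility from order $\sqrt T$ to the optimal order $T$ on $T$ queries, and extend it to one-sided, multiclass and gross error charges.

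## 1 Introduction

A continual learner with two memories must decide when to transfer classes from its fast store into its weights. A softmax fit on one batch centres the batch's rows at a point, its *anchor*, and classes written with different anchors are compared incorrectly. Revisiting old classes can repair the mismatch, at a price.

Anonymous (2026), cited below as RBG, formulated this as an online problem. Its main result, Theorem 4, states that no policy made of unanchored writes, which revisit nothing, has a finite competitive ratio. Three matters remain unsettled there:

- Partial revisiting, and prices that grow with the store, have no competitive analysis.
- When revisiting costs a flat premium $P$, the deterministic ratio is only bracketed, and no randomized lower bound grows with $P$.
- The impossibility construction fails if a query pays only for its own class's error.

Our answer to the first two is that a policy must pay for revisiting $d$ classes each time the optimum pays for revisiting none. The optimum can give all its batches one anchor, because it knows a point that lies inside every future batch. The adversary hides that point in a sequence of nested cubes.

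**The model.** Class $i$ has features $N(\mu_i,I)$ in $\mathbb R^d$, and means are distinct. Each round has three steps: classes arrive and reveal their means, the policy performs finitely many writes, and at most one arrived class is queried. An arrived class that has not been written is *pending*. The adversary fixes a finite instance without seeing the policy's coins. A policy is $C$-competitive if $\mathbb E[\mathrm{cost}]\le C\cdot\mathrm{OPT}+b$ on every instance, for some constant $b$. The offline optimum OPT has the same operators and prices as the policy.

**Contributions.** (1) *The exact frontier* (Theorem 5): the optimal deterministic and randomized ratios for every price schedule in every dimension $d\ge2$, and for every bounded schedule on the line. (2) *A sharp coverage threshold* (Proposition 3 and Theorem 5): apart from $2d-1$ writes, revisiting $d$ classes keeps the head aligned, and discounts on smaller coverage do not improve the ratio. (3) *Linear regret without revisability* (Theorem 7): four classes on a line force ratio $\Theta(T)$ under each of six error conventions.

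| Setting | RBG | This paper |
|---|---|---|
| No revisiting, randomized, $T$ queries | $\Omega(\sqrt T)$, net balanced charge | $\Theta(T)$, six charges |
| Flat premium, deterministic | between $\max(2,1+P/2)$ and $1+P$ | $1+P$ |
| Flat premium, randomized | no lower bound growing with $P$ | $1/(1-e^{-1/P})$ |
| Any bounded $f$ | not treated | the same values, at $P=f(d)/f(0)$ |
| Unbounded $f$, $d\ge2$ | infinite if $f(1)=\infty$ | always infinite |

*Table 1: Optimal ratios. Finite constants are shown in the fine-granularity limit.*

## 2 Related work

**Consolidation and task-wise heads.** The model is RBG's, extended to let the price depend on coverage. Our deterministic scheduler is its Proposition 29. The idea of an optimum that keeps a class in reserve, in order to match an earlier anchor, comes from its Theorem 31. At infinite premium that gadget already gives a linear bound for deterministic policies under the net balanced charge. Our treatment of unbounded prices extends the two-stage argument of its Theorem 4.

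Khademi Nori and Kim (2024) study the infeasibility of task-wise discriminative training. Khademi Nori and Wang (2026) derive the centroid anchor, construct fixed task sequences whose error persists at large margins, and remove the mismatch by a linear correction. Their batches are prescribed, whereas a policy here chooses batches, weights and timing.

**Online algorithms.** Dynamic TCP acknowledgment has deterministic ratio $2$ (Dooly et al., 2001) and randomized ratio $e/(e-1)$ (Seiden, 2000; Karlin et al., 2003). Our randomized scheduler is the primal-dual rule of Buchbinder et al. (2007), with the rate parameter $\lambda$ of Bamas et al. (2020) set to $1/P$. The expression $1/(1-e^{-\lambda})$ appears as a robustness bound there and in Purohit et al. (2018). Bhore et al. (2026) note that the classical guarantees extend to general additive delays. We claim no new scheduling technique.

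Our lower bounds use Yao's averaging argument and the geometric stopping law familiar from ski rental. Hiding a point in shrinking sets is standard in nested convex body chasing (Bansal et al., 2018). The new steps are a geometric lock that forces an expensive write, and a potential showing that a policy gains nothing by holding classes in reserve.

## 3 The write operators

A written class has a logit $w_i^\top x+b_i$. Under the count-weighted vanishing ridge, a population cross-entropy fit returns the following rows (RBG, Lemmas 6 and 7). We take this as the definition of a write.

**Definition 1 (Write).** A write selects a set $S$ of at least two arrived classes and positive weights $\pi_i$ summing to one. Its *anchor* is $a=\sum_{i\in S}\pi_i\mu_i$. It sets $a_i=a$ and $w_i=\mu_i-a$ for $i\in S$, and leaves other rows unchanged. Its *coverage* is the number of members of $S$ that were already written. A write of coverage zero is *unanchored*.

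Biases may be reset freely before every query. A head is *aligned* if all written classes have the same anchor. With the *standard biases* $b_i=-\frac12\|\mu_i\|^2$, an aligned head is the nearest-mean classifier.

**Assumption A1 (Costs).** A write of coverage $j$ costs $f(j)\in(0,\infty]$, where $f$ is nondecreasing and $K_3=f(0)$ is finite. A query to a pending class costs rent $r>0$. A query to a written class pays a charge from Definition 2.

RBG's pure unanchored problem is the case $f(1)=\infty$. Its mixed-operator problem has *flat* prices, $f(j)=K_2$ for all $j\ge1$. As in that problem, there is no separate per-item price.

*Remark 1 (Integer multiplicities).* Our lower bounds allow the policy real weights, while the offline schedules use rational ones. Our policies use rational weights whenever the means are rational. At flat prices they can instead refit everything with equal weights, for arbitrary means.

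## 4 The misalignment charges

Let $e_{i\to j}$ be the probability that logit $j$ beats logit $i$ on a sample of class $i$. Ties are broken by a fixed order.

**Definition 2 (Charges).** The *balanced*, *one-sided* and *multiclass* errors of a written class $i$ are
$$\sum_{j\ne i}\tfrac12(e_{i\to j}+e_{j\to i}),\qquad \sum_{j\ne i}e_{i\to j},\qquad \Pr_{x\sim N(\mu_i,I)}[\text{the head does not output } i],$$
with sums over written classes. Fix $\ell>0$. A *gross* charge is $\ell$ times one of these errors. A *net* charge is $\ell$ times the positive part of its excess over the same error of the nearest-mean classifier on the written classes.

The net balanced charge is RBG's convention. Call a written pair *inverted* if $(w_i-w_j)^\top(\mu_i-\mu_j)\le0$. Write $\Phi$ for the standard normal distribution function.

**Lemma 1 (Charge bounds).** *Consider at most $n$ classes at pairwise distance at least $\Delta$, and put $\eta=n\Phi(-\Delta/2)$.*

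*(a) An aligned head with standard biases has net charges zero and gross charges at most $\ell\eta$.*

*(b) If $\eta\le1/4$, the charges of the two classes of an inverted pair sum to at least $\ell/2$, under every convention and for all biases.*

*(c) If $w_i-w_j$ is not a multiple of $\mu_i-\mu_j$, the net balanced charge of $i$ has a positive lower bound independent of the biases.*

**Lemma 2 (Rigidity).** *If the written means are not collinear and the head is not aligned, some written pair satisfies the hypothesis of Lemma 1(c).*

Both are proved in Appendix A.

## 5 Coverage: $d$ classes suffice

A *flush* writes all pending classes in one event and leaves the head aligned. It does nothing if no class is pending.

**Proposition 3 (Sparse flushes).** *Once two classes have arrived, any sequence of flushes can be carried out online so that all but at most $2d-1$ of them have coverage at most $d$.*

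*Proof idea (Appendix B).* Keep the anchor in the relative interior of the hull of the written means. By Carathéodory's theorem for cones, $d$ old classes can cancel the pull of a new batch on the anchor.

## 6 Scheduling: acknowledgment at a premium

For $K_2\ge K_3$, define
$$R_{\rm det}(K_2)=1+\frac{K_2}{K_3},\qquad R_{\rm rand}(K_2)=\frac1{1-(1+r/K_2)^{-K_3/r}}.\tag{1}$$

**Proposition 4 (Flush schedules).** *Let $K_3/r$ be an integer. There is a deterministic online flush schedule for which*
$$\text{rent}+K_2\cdot(\text{number of flushes})\le R_{\rm det}(K_2)\cdot\mathrm{OPT}.$$
*There is a randomized one that satisfies the same bound in expectation with $R_{\rm rand}(K_2)$. Neither flushes before two classes have arrived.*

The proof is in Appendix C.

## 7 The competitive frontier

**Theorem 5 (Exact frontier).** *Let $K_3/r$ be an integer.*

***(a)*** *Let $d\ge1$ and let $f$ be bounded. Under the net balanced charge, the optimal deterministic and randomized competitive ratios in $\mathbb R^d$ are exactly*
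$$R_{\rm det}\big(f(d)\big)\qquad\text{and}\qquad R_{\rm rand}\big(f(d)\big).$$
*Both are attained with additive constant $(2d-1)(\sup f-f(d))$.*

***(b)*** *Let $d\ge2$ and let $f$ be unbounded or somewhere infinite. Under the net balanced charge, no deterministic or randomized policy has a finite ratio.*

***(c)*** *Let $f(1)<\infty$. Under each of the six charges, $R_{\rm det}(f(1))$ and $R_{\rm rand}(f(1))$ are lower bounds on the respective ratios, even when all means lie on a line.*

*In words:* in dimension at least two, the price of revisiting everything decides whether a guarantee exists, and the price of revisiting $d$ classes decides its value. Part (b) shows that the impossibility survives any fixed cap on coverage, and any price that grows without bound, however slowly.

*Proof idea (Appendices D and E.1).* Classes arrive in blocks, each inside a small random cell of the preceding block's hull. Suppose the policy has written everything so far. To reproduce an old anchor with fewer than $d$ old classes, it needs the new cell to meet one of finitely many hyperplanes, which is unlikely. On the line there is a stronger obstruction: an unanchored batch has slopes of both signs, and fits only in the one gap where the old slopes change sign. A policy can evade these obstructions by leaving classes pending, but it must then pay for another write when they are queried heavily.

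**Corollary 6 (The mixed-operator constants).** *At flat prices with $P=K_2/K_3$, and under each net charge, the optimal ratios are those in (1), attained with no additive constant. If rounds may carry up to $q$ queries, then as $qr/K_3\to0$ at fixed $P$ the optimal ratios tend to*
$$1+P\qquad\text{and}\qquad\frac1{1-e^{-1/P}},$$
*whether or not $r$ divides $K_3$.*

Since $1/(1-e^{-1/P})>P+\frac12$, randomization saves less than $\frac12$ in the limiting ratio at every premium. At $P=1$ the randomized value is $e/(e-1)$, which answers the question in RBG's Appendix H.3. The counterexample given there concerns a different algorithm.

Without revisiting, the ratio diverges as fast as it can.

**Theorem 7 (Linear regret for unanchored writes).** *Let $f(1)=\infty$ and $T\ge2$, and fix any of the six charges. For every randomized policy there is an instance with four classes on a line and $T$ queries on which*
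$$\mathbb E[\mathrm{cost}]\ge\frac{\min(r,\ell/2)}{16}\,T,\qquad \mathrm{OPT}\le2K_3+2\ell.$$
*For net charges the means come from a fixed set of five points, and the term $2\ell$ is absent. Hence the best worst-case value of $\mathbb E[\mathrm{cost}]/\mathrm{OPT}$ over $T$ queries is $\Theta(T)$, the order achieved by never writing.*

The proof is in Appendix E.2. Its offline schedule uses equal weights, and a per-item price $c$ adds only $4c$ to the bound on OPT.

## 8 Limitations and outlook

Like RBG, we exclude free linear corrections of the rows. A learner allowed to add each anchor back to its rows removes the mismatch altogether (Khademi Nori and Wang, 2026; RBG, Appendix D.3). Prices here ignore the weights, which can be very unequal in Proposition 3 and in the offline schedule of Appendix D.

The nested instances have a large ratio of diameter to minimum distance. The lower bounds of Theorem 5(a) for $d\ge2$ and of Theorem 5(b) amplify possibly tiny errors by streams whose length depends on the policy. We do not claim those two bounds for gross charges or for a fixed horizon. Theorems 5(c) and 7 use explicit stream lengths and errors of constant size.

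We leave open the ratio under bounded weights, matching upper bounds for gross charges at finite premium, and unbounded schedules on the line with $f(1)<\infty$.

## Guide to the appendices

Appendix A proves the two lemmas on charges. Appendices B and C give the upper bounds. Appendix D gives the matching lower bounds and completes Theorem 5(a), Theorem 5(c) and Corollary 6. Appendix E proves Theorem 5(b) and Theorem 7. Throughout, costs are rescaled so that $r=1$. We write
$$k=K_3,\qquad p=K_2,\qquad\beta=\frac p{p+1},\qquad\kappa=\min(1,\ell/2),$$
so that $R_{\rm det}=1+p/k$ and $R_{\rm rand}=1/(1-\beta^k)$.

## A The misalignment charges

*Proof of Lemma 1.* Put $g=w_i-w_j$ and $\delta=\mu_i-\mu_j$. If $g=0$, the comparison is constant and $e_{i\to j}+e_{j\to i}=1$. Otherwise let $s=g^\top\delta/\|g\|$. Projecting onto $g$ gives
$$e_{i\to j}+e_{j\to i}=\Phi(t-s)+\Phi(-t)\tag{2}$$
for a threshold $t$ determined by the biases. For $s\le0$ this is at least $1$. For $s>0$ its minimum is $2\Phi(-s/2)$, at $t=s/2$.

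(a) The nearest-mean rule has $e_{i\to j}=\Phi(-\|\delta\|/2)$. Sum over $j$, using a union bound for the multiclass error.

(b) An inverted pair has $e_{i\to j}+e_{j\to i}\ge1$. The multiclass error of $i$ is at least $e_{i\to j}$. So for each of the three errors, the values at $i$ and $j$ sum to at least $1$. Netting removes at most $2\eta\le\frac12$.

(c) Always $s\le\|\delta\|$, so by (2) each pair contributes a nonnegative balanced excess. For the given pair $s<\|\delta\|$, and it contributes at least $\Phi(-\max(s,0)/2)-\Phi(-\|\delta\|/2)>0$. ∎

*Proof of Lemma 2.* Suppose no pair qualifies. Then $a_i-a_j$ is a multiple of $\mu_i-\mu_j$ for every written pair. Two members $u,v$ of the latest write share an anchor $y$. If $\mu_i$ is off the line through $\mu_u,\mu_v$, then $a_i-y$ is a multiple of two independent vectors, so $a_i=y$. Such a class $i$ exists. For every other class on that line, repeat the argument with $u,i$ in place of $u,v$. The head is therefore aligned. ∎

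## B Sparse flushes

*Proof of Proposition 3.* We maintain a common anchor $y$ in the relative interior of the hull of the written means. A *reset* writes all arrived classes with equal weights, which establishes this invariant. The first flush is a reset and has coverage zero. At a later flush let $B\ne\emptyset$ be the pending set and $m$ its centroid.

*Case 1: some mean of $B$ is outside the affine hull of the written means.* Reset. The affine dimension increases, and it was at least one after the first flush. This case occurs at most $d-1$ times.

*Case 2: $B$ is a single class with mean $y$.* Write it together with the classes of the latest reset, with equal weights. The anchor is $y$. Since $y$ takes at most $d$ values and means are distinct, this case occurs at most $d$ times.

*Case 3: otherwise.* For small $t>0$ the point $y+t(y-m)$ lies in the hull of the written means. So $y-m$ is in the cone generated by the vectors $\mu_j-y$, with $j$ written. By Carathéodory's theorem, a vector in a finitely generated cone is a positive combination of linearly independent generators. Thus
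$$y-m=\sum_{j\in A}\lambda_j(\mu_j-y),\qquad\lambda_j>0,\quad|A|\le d.$$
Write $B\cup A$, with weights proportional to $1/|B|$ on $B$ and to $\lambda_j$ on $A$. The weighted sum of the vectors $\mu_i-y$ is $(m-y)+(y-m)=0$, so the anchor is $y$. The write has at least two classes, because $|B|=1$ implies $m\ne y$ and hence $A\ne\emptyset$. For rational means the $\lambda_j$ are rational, being the unique solution of a rational linear system.

Cases 2 and 3 leave the affine hull unchanged, so they preserve the invariant. ∎

## C Scheduling

*Proof of Proposition 4.* Let $t_0$ be the first round by which two classes have arrived. Nobody can write before $t_0$, so earlier rent is common to all schedules and may be discarded. Fix any offline schedule. Each of its writes costs at least $k$, and its charges are nonnegative.

**Deterministic schedule.** Count rented queries from round $t_0$. When the count reaches $k$, flush in the next round and restart it. Divide the rounds into epochs, starting one at $t_0$ and one at each flush. A class on which we pay rent in an epoch could not have been written by anyone before that epoch. So in each epoch the offline schedule either writes or pays all the rent that we pay.

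An epoch with rent $k$ costs us at most $k+p$, including the following flush, against at least $k$ offline. A final epoch with rent $A<k$ costs us $A$, against at least $A$ offline. The ratio is at most $1+p/k$.

**Randomized schedule.** Put $R=1/(1-\beta^k)$. Number the queries from round $t_0$ on. Query $j$ occurs in round $t_j$, and its class arrived in round $s_j$. After serving it, compute
$$X_j=\sum_{i<j:\ t_i\ge s_j}x_i,\qquad x_j=\begin{cases}(X_j+R-1)/p&\text{if }X_j<1,\\0&\text{otherwise.}\end{cases}$$
Call $j$ *active* if $X_j<1$. Let $S_j=\sum_{i\le j}x_i$, and draw one uniform $U\in[0,1)$ at the start. Flush in round $t_j+1$ if $(S_{j-1},S_j]$ meets $U+\mathbb Z$.

Query $j$ triggers a flush with probability at most $x_j$. The indices in the sum $X_j$ are consecutive, so their intervals form one interval of length $X_j$. A flush triggered by any of them writes the class of query $j$ in time. Hence query $j$ pays rent with probability at most $\max(1-X_j,0)$. The expected cost is at most
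$$\sum_{j\text{ active}}(1-X_j+px_j)=R\cdot\#\{\text{active queries}\}.$$

It remains to bound the number of active queries by the offline cost. If the offline schedule does not pay rent on query $j$, it writes in some round $t\in[s_j,t_j]$. Fix $t$, and list the active queries with $s_j\le t\le t_j$ as $j_1<j_2<\cdots$. Put $Z_h=x_{j_1}+\dots+x_{j_h}$. For $g<h$ we have $t_{j_g}\ge t\ge s_{j_h}$, so $X_{j_h}\ge Z_{h-1}$. Consequently
$$Z_h+R-1\ge\beta^{-1}(Z_{h-1}+R-1),\qquad\text{so}\qquad Z_h\ge(R-1)(\beta^{-h}-1).$$
The last expression equals $1$ at $h=k$, so the list has at most $k$ members. Each offline write therefore pays for all the active queries assigned to it. ∎

## D The competitive frontier

### D.1 The nested construction

We treat two games together. The *cube game* has $d\ge2$ and the net balanced charge. The *line game* has $d=1$ and any of the six charges. In both, $p=f(d)<\infty$.

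Fix $\varepsilon\in(0,1/4)$ and a number of phases $H\ge2$, and put $W=\lceil p/(k\varepsilon)\rceil$. A *template* is a set of $N$ points of the grid $\{0,1/M,\dots,1\}^d$ that includes all corners. With $n=HN$, choose the parameters as follows.

- Cube game: $N=\max(2^d,dW)$ and $M=\lceil(d+1)n^d/\varepsilon\rceil$, with any template.
- Line game: $M=\lceil1/\varepsilon\rceil$ and $N=M+1$, so the template is the whole grid.

Let $C_1=[0,\Lambda]^d$. Phase $i$ opens with the arrival of *block* $i$, the scaled copy of the template in $C_i$. The grid divides $C_i$ into $M^d$ closed cells. When the phase ends, the adversary selects a cell, and $C_{i+1}$ is the cube with the same centre as that cell and half its side. All means are distinct, since $C_{i+1}$ contains no grid point of $C_i$.

In the cube game take $\Lambda=1$. In the line game put $L=\lceil2pn/\kappa\rceil$. Its instances will have at most
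$$T^*=H(k+L)+\lceil nH(p+k)/\kappa\rceil$$
queries. Choose an integer $\Lambda$ so large that $\eta\le\min(1/4,\,1/(\ell T^*))$ in Lemma 1, for every selection of cells.

**Lemma 8 (The hidden anchor).** *Designate any set of phases as bought. Then*
$$\mathrm{OPT}\le k\cdot\#\{\text{bought phases}\}+\#\{\text{queries in other phases}\}+1.$$

*Proof.* Let $z$ be the centre of the last cube used. At the start of each bought phase $i$, write all pending classes, unanchored. They include the corners of $C_i$, so $z$ is a rational point interior to their hull. Some positive rational weights therefore give anchor $z$. Use standard biases. The head is always aligned, and no rent is paid in a bought phase. By Lemma 1(a) the charges total at most $1$. ∎

### D.2 The lock

Call a write of the policy *dear* if its coverage is at least $d$, or if its position in the policy's sequence of writes is a multiple of $W$. The policy's *bill* is its cost plus a surcharge $p$ on every $W$-th write. Each write is billed at least $k$, and each dear write at least $p$. Since $p\le\varepsilon kW$,
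$$\text{bill}\le(1+\varepsilon)\cdot\text{cost}.\tag{3}$$

The policy is *clean* if no class is pending and, in addition, its head is aligned (cube game) or its slopes $w_i$ increase strictly with $\mu_i$ (line game). The *mean cost* of a round is the average, over arrived classes, of what a query to that class would cost in that round.

**Lemma 9 (Staying unclean is costly).** *In the line game, a round in which the policy is unclean at query time has mean cost at least $\kappa/n$. In either game, over an infinite run of such rounds without arrivals, the sum of write prices and mean costs diverges.*

*Proof.* On the line there is a pending class or an inverted pair, and Lemma 1(b) gives the bound. In the cube game, infinitely many writes have infinite cost. After a last write, either some class stays pending, or Lemmas 2 and 1(c) give a fixed positive lower bound on the mean cost. ∎

**Lemma 10 (Lock).** *Suppose no class is pending at the end of phase $i$. Then the policy's state determines a set of safe cells, at most an $\varepsilon$ fraction of the cells of $C_i$, with the following property. If the selected cell is not safe, the policy is unclean from the arrival of block $i+1$ until its next dear write.*

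*Proof.* Call blocks $1,\dots,i$ *old* and all later blocks *new*. Every new mean lies in the interior of the selected cell.

*Line game.* If the old slopes are not strictly increasing, declare no cell safe. Only a dear write can change old slopes, so the claim holds.

Otherwise call a cell safe if the class at its left end has negative slope and the class at its right end has positive slope. At most one of the $M$ cells is safe. For an unsafe cell we may assume, by symmetry, that the class $u$ at its left end has $w_u\ge0$. Until the policy writes, a class is pending. A write that is not dear contains only new classes. Its leftmost class lies to the right of $u$ and receives a negative slope. That pair stays inverted until a dear write.

*Cube game.* Consider the affine hulls of one current anchor $a_c$ and $d-1$ old means, with repetition allowed. Call a cell safe if it meets one of them. There are at most $n^d$ such flats, and each lies in a hyperplane.

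A hyperplane meets at most $(d+1)M^{d-1}$ cells. To see this, solve its equation for the coordinate whose coefficient is largest in absolute value. Over each of the $M^{d-1}$ columns of cells in that direction, this coordinate varies by at most $d-1$ cell widths, so at most $d+1$ cells of the column are met. The safe fraction is thus at most $(d+1)n^d/M\le\varepsilon$.

Suppose the policy becomes clean before a dear write. It has made fewer than $W$ writes since the end of phase $i$, each touching at most $d-1$ old classes. As $N\ge dW$, some old class $c$ is untouched, and the common anchor is still $a_c$. The latest write of any new class then gives
$$a_c=tx+\sum_{j\in A}\pi_j\mu_j,\qquad t>0,\qquad t+\sum_{j\in A}\pi_j=1,$$
where $A$ consists of at most $d-1$ old classes and $x$ is a convex combination of new means. So $x$ lies in the affine hull of $a_c$ and $\{\mu_j\}_{j\in A}$. It also lies in the selected cell, which is therefore safe. ∎

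Say that the policy is *locked* during any period described by Lemma 10: from such an arrival in an unsafe cell until the next dear write. A lock can last several phases.

### D.3 Deterministic policies

The adversary simulates the policy. In each round, if the policy is clean after its writes, there is no query and the phase ends. Otherwise the adversary queries a class of greatest current cost. Between phases it selects an unsafe cell. It stops after $H$ phases, or at the end of the first round in which the bill reaches $H(p+k)$. By Lemma 9 the instance is finite, and in the line game it has at most $T^*$ queries.

Let $\tau_i$ be the number of queries in phase $i$. A completed phase $i\ge2$ starts locked and ends clean, so it contains a dear write.

- If that is its only write, a class was pending at each of its queries. The phase is billed at least $\tau_i+p$.
- If it has another write, the phase is billed at least $k+p$.

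Either amount is at least $R_{\rm det}\min(\tau_i,k)$. Let $V=\sum_i\min(\tau_i,k)$ and let $B$ be the total bill. If all phases are completed, then
$$B\ge R_{\rm det}(V-k)\qquad\text{and}\qquad B\ge(H-1)p.$$
Both inequalities also hold after an early stop, where $B\ge H(p+k)$ and $V\le Hk$.

Buying the phases with $\tau_i\ge k$ in Lemma 8 gives $\mathrm{OPT}\le V+1$. By (3), a $C$-competitive policy satisfies
$$\frac B{1+\varepsilon}\le C\Big(\frac B{R_{\rm det}}+k+1\Big)+b.$$
Let $H\to\infty$, so that $B\to\infty$, and then let $\varepsilon\to0$. This gives $C\ge R_{\rm det}$.

### D.4 Randomized policies

**The distribution.** Cells are selected uniformly and independently. One fixed class of each block is its *probe*. A phase starts with up to $k$ probe rounds. In each, after the policy acts, an independent coin is tossed. With probability $\beta$ the probe is queried. Otherwise there is no query and the phase ends. If all $k$ coins succeed, phase $i$ concludes with a *flood* of $L_i$ independent queries, uniform over the arrived classes.

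Define
$$u_m=\sum_{j=1}^m\beta^j=p(1-\beta^m),\qquad\text{so that}\quad u_m\le m,\quad u_m=\beta(1+u_{m-1}).$$
Buy exactly the flooded phases in Lemma 8. Each phase then contributes its number of probe queries, so
$$\mathbb E[\mathrm{OPT}]\le Hu_k+1.\tag{4}$$

**Flood lengths.** Bill each flood query at the mean cost of its round, which leaves the expected bill unchanged. A flood *fails* if the policy is unclean at all its query times and yet is billed less than $2p$ during it.

In the line game take $L_i=L$. By Lemma 9 no flood fails. In the cube game choose $L_1,L_2,\dots$ in order. Given the earlier lengths, consider the event that flood $i$ occurs and would fail if stopped after $j$ rounds. By Lemma 9 these events decrease to the empty set as $j\to\infty$. Choose $L_i$ so that the failure probability is at most $\varepsilon$. The lengths depend on the policy's law but not on its coins, so the adversary is oblivious.

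**The potential.** An unlocked policy is *open* if some class is pending, and *complete* otherwise. When $m$ probe coins of the phase remain, let $I$ indicate that the probe is written, and set
$$\Psi=\begin{cases}p-u_mI&\text{if locked,}\\k-u_mI&\text{if open,}\\0&\text{if complete.}\end{cases}$$
Then $0\le\Psi\le p$. When the phase ends, replace $\Psi$ by the terminal value $\Theta=-(p-k)\mathbf 1[\text{open}]$. We show that the bill covers each expected decrease of this quantity, except in failed floods.

*Writes.* A dear write is billed at least $p\ge\Psi$. Any write by an unlocked policy is billed at least $k\ge\Psi$. In the remaining case the policy is locked and stays locked, so $\Psi$ falls by at most $u_m\le k$.

*Probe coins.* A complete policy has value zero before and after the coin. Otherwise put $D=p$ if it is locked and $D=k$ if it is open. Its terminal value is $D-p$ in both cases. Note that $(1-\beta)p=\beta$. If the probe is pending, the expected rent plus next value is
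$$\beta(1+D)+(1-\beta)(D-p)=D=\Psi.$$
If the probe is written, its charge is nonnegative, and the expected next value is
$$\beta(D-u_{m-1})+(1-\beta)(D-p)=D-u_m=\Psi.$$

*Floods.* Let $\Psi_0$ be the value when the flood starts. Suppose the policy is clean at some query time. By Lemma 10 it is then unlocked, hence complete, so its writes in the flood have been billed at least $\Psi_0$. Nothing is pending afterwards, so $\Theta=0$. If the policy is never clean and the flood does not fail, the bill is at least $2p\ge\Psi_0-\Theta$. In a failed flood the shortfall is at most $2p$.

**Summation.** Let $B_i$ be the bill of phase $i$. Let $\alpha_i$ be the probability that the policy is open just after block $i$ arrives, and $\omega_i$ the probability that it is open when the phase ends. On arrival the probe is pending, so $\mathbb E\Psi=p-(p-k)\alpha_i$. The three checks give
$$\mathbb E B_i\ge p-(p-k)(\alpha_i-\omega_i)-2p\varepsilon.$$
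A policy that ends a phase locked starts the next one locked. A policy that ends it complete becomes locked unless a safe cell is drawn. Hence $\alpha_{i+1}\le\omega_i+\varepsilon$, and $\sum_i(\alpha_i-\omega_i)\le1+H\varepsilon$. Therefore
$$\mathbb E[\text{bill}]\ge Hp(1-3\varepsilon)-p.\tag{5}$$
Average the inequality defining $C$-competitiveness over the instances, and apply (3), (4) and (5):
$$Hp(1-3\varepsilon)-p\le(1+\varepsilon)\big(C(Hu_k+1)+b\big).$$
Letting $H\to\infty$ and then $\varepsilon\to0$ gives $C\ge p/u_k=R_{\rm rand}$.

### D.5 Proofs of Theorem 5(a), Theorem 5(c) and Corollary 6

*Theorem 5(a).* The lower bounds are those of the cube game for $d\ge2$ and of the line game for $d=1$. For the upper bounds, run Proposition 4 with $K_2=f(d)$, carry out its flushes by Proposition 3, and use standard biases. Net charges vanish. At most $2d-1$ flushes cost more than $f(d)$, each by at most $\sup f-f(d)$. ∎

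*Theorem 5(c).* Play the line game on a coordinate axis of $\mathbb R^d$. All anchors and rows lie on that axis, so the errors are unchanged. ∎

*Corollary 6.* At flat prices $f(1)=f(d)=\sup f$. The upper bound just proved holds for every net charge with additive constant zero, and part (c) matches it.

Now allow $q$ queries per round. The lower bounds persist. For the upper bounds, split each round into virtual rounds of at most one query, with all arrivals in the first. This does not increase OPT. Run Proposition 4 on the virtual instance with $p+q-1$ in place of $p$. Postpone any flush scheduled in the middle of a real round to the next real round. Each postponed flush adds at most $q-1$ rent, so the bounds hold with $p+q-1$ in place of $p$.

If $k>1$ is not an integer, run all arguments with $\lfloor k\rfloor$. They use only that a write costs at least this much, except in Lemma 8, whose bound grows by a factor of at most $k/\lfloor k\rfloor$. As $q/k\to0$ with $p/k=P$, the upper and lower bounds converge to the stated limits. ∎

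## E The two impossibility results

### E.1 Unbounded prices

*Proof of Theorem 5(b).* Suppose a randomized policy is $C$-competitive with constant $b$, where we may take $C\ge1$ and $b\ge0$. Choose an integer $Q$ and then a number $B$ with
$$Q/4>Ck+b,\qquad B/2>C(Q+k)+b.$$
By the hypothesis on $f$, the number $J=\max\{j:f(j)\le B\}$ is finite. Choose $n$ with $n/2>(J+1)B/k$. We work in a coordinate plane.

*Stage 1.* Classes at $(1,0),\dots,(n,0)$ arrive, followed by $Q$ independent uniform queries. One write serves them all, so $\mathrm{OPT}\le k$. Let $E$ be the event that at least $n/2$ classes are written when the stage ends. If $\Pr(E)\le\frac12$, each query pays rent with probability at least $\frac14$, contradicting the choice of $Q$. So $\Pr(E)>\frac12$.

*Stage 2.* A class $v$ at $(0,1)$ arrives and is queried in every round. Renting through stage 1 and then writing everything once shows that $\mathrm{OPT}\le Q+k$, whatever the length of stage 2.

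We claim that on $E$ an infinite stage 2 makes the policy's total cost exceed $B$. Otherwise it makes at most $B/k$ writes, each of coverage at most $J$. More than $B/k$ of the classes written in stage 1 are then untouched in stage 2. Two of them, $i$ and $j$, have the same latest write, and so share an anchor $y$ on the horizontal axis.

After the policy's final write, either $v$ is pending forever or its anchor $a_v$ has positive second coordinate. In the second case $a_v-y\ne0$ cannot be a multiple of both $\mu_v-\mu_i$ and $\mu_v-\mu_j$, and Lemma 1(c) bounds the charge of $v$ away from zero. In both cases the cost diverges, which proves the claim.

By monotone convergence, some finite length of stage 2 gives expected cost above $B/2$. This contradicts the choice of $B$. ∎

### E.2 Four classes on a line

*Proof of Theorem 7.* Take $\Lambda=4$ for net charges and $\Lambda=\max(4,\sqrt{8\ln T})$ for gross charges. Then $\eta=4\Phi(-\Lambda/2)<1/4$. For gross charges also $\eta\le2e^{-\Lambda^2/8}\le2/T$.

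Name each class by its mean. Classes $-\Lambda,0,\Lambda$ arrive, and class $0$ is queried $\lfloor T/2\rfloor$ times. Then a class $2\sigma\Lambda$ arrives, where $\sigma$ is a uniform sign. The remaining queries are independent and uniform over the four classes.

*The optimum.* Write $\{0,\sigma\Lambda\}$ at the start and $\{-\sigma\Lambda,2\sigma\Lambda\}$ when the fourth class arrives, with equal weights. Both anchors equal $\sigma\Lambda/2$, and no rent is paid. By Lemma 1(a) the cost is $2k$, plus at most $\ell\eta T\le2\ell$ under gross charges.

*The policy.* Fix its coins. If it does not write class $0$ in the first stage, it pays $\lfloor T/2\rfloor\ge T/3$ in rent. Otherwise it makes exactly one write in that stage, independently of $\sigma$. There are three possibilities.

- It writes all three classes. The fourth then has no partner and stays pending.
- It writes $\{-\Lambda,0\}$, so $w_0>0$. If $\sigma=1$, the only remaining write is $\{\Lambda,2\Lambda\}$, which gives $w_\Lambda<0$. Throughout the second stage, either a class is pending or the pair $(0,\Lambda)$ is inverted.
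- It writes $\{0,\Lambda\}$. This is symmetric to the previous case, with $\sigma=-1$.

So with probability at least $\frac12$, every second-stage query has conditional expected cost at least $\kappa/4$, by Lemma 1(b). The expected total is at least $\frac12\cdot\frac T2\cdot\frac\kappa4=\kappa T/16$. This holds for all coins, so some fixed instance forces that expected cost on the randomized policy.

Finally, never writing costs $T$ on any instance with $T$ queries, while $\mathrm{OPT}\ge\min(T,k)$. Its ratio is at most $\max(1,T/k)$, which gives the matching order. ∎
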